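\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\leftm}{\{\!\!\{}
\newcommand{\rightm}{\}\!\!\}}
\newcommand*{\defin}[1]{\textbf{\emph{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Gram}{\mathsf{Gram}}

\title{No iterations needed: the initial coloring of the $O(d^2)$-WL test\\
determines rational point clouds in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

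\maketitle

\begin{abstract}
The geometric Weisfeiler--Lehman (WL) test of order $\ell$ colors each $\ell$-tuple of a point cloud by its distance matrix and then refines this coloring. Delle Rose et al.\ proved that three iterations at order $d-1$ determine any cloud in $\R^d$ up to isometry. We study what is known before the first iteration, namely the multiset of distance matrices of $\ell$-tuples. This is the information on which $\ell$-body potentials are built, and for $d\ge3$ the published orders that make it complete grow with the number of points. We prove that order $2d^2+2d+2$ determines every cloud in $\R^d$ with rational squared distances, and that order $13$ determines every finite subset of $\Q^3$. Both facts follow from a stronger one: the multisets of any $R$ pairwise non-isometric rational clouds are linearly independent at order $\log_2R+O(d^2)$. Hence a linear model of this order fits arbitrary values on any $R$ such clouds. The term $\log_2R$ is optimal, including its constant. For arbitrary real coordinates we obtain the same bounds with $2d^2$ multiplied by a $2$-adic degree of the field of squared distances. The proof carries out a classical halving argument inside the Iwasawa algebra of a group of $2$-adic isometries.
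\end{abstract}

\section{Introduction}

{\bf Invariants of point clouds.}
A model that predicts a property of a molecule from the positions of its atoms should return the same answer on isometric inputs. One of the oldest ways to ensure this is to write the prediction as a sum over all $\ell$-tuples of atoms, where each term depends only on the distances inside the tuple. Such a model is called an \emph{$\ell$-body potential}. The atomic cluster expansion \cite{drautz} is a widely used framework of this kind.

All that an $\ell$-body potential sees of a cloud is the multiset of distance matrices of its $\ell$-tuples. In combinatorics this invariant is known as the \emph{$\ell$-deck}. Two questions about it arise. How large must $\ell$ be for the deck to be \emph{complete}, that is, to determine the cloud up to isometry? And how large must $\ell$ be for an $\ell$-body potential to fit a given dataset? The second requirement is stronger, because the potential is linear in the deck.

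The $2$-deck determines almost every cloud of sufficiently many points, but not every cloud \cite{boutin}. In $\R^3$, Pozdnyakov et al.\ \cite{pozdnyakov} found non-isometric atomic environments with the same three-body and four-body descriptors. Domina and Ceriotti \cite{domina} have recently given examples of higher order, including pairs that agree on all clusters formed by a central atom and five neighbors. Nigam et al.\ \cite{nigam} point out the lack of a completeness proof at any fixed order.

\medskip
{\bf The WL test without iterations.}
The $\ell$-deck is the multiset of initial colors of the geometric $\ell$-WL test. With iterations, this test is complete at an order that depends only on the dimension. Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o \cite{source} proved that in $\R^d$ order $d-1$ suffices with three iterations, and order $d$ suffices with one. Thus two iterations can be traded for one unit of order. What is the price of the last iteration?

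That iteration plays a special role. It lets a single tuple see its distances to the whole cloud. Without it we receive small fragments of the cloud, with no indication of how they overlap. The following was known.
(a) The counting argument of M\"uller \cite{muller}, in the general form due to Alon, Caro, Krasikov and Roditty \cite{ackr}, gives completeness at order $O(d\log n)$ for clouds of $n$ points.
(b) Rautenbach \cite{rautenbach} obtained bounds independent of $n$ when only finitely many rotations are allowed.
(c) Pebody, Radcliffe and Scott \cite{prs} proved that finite subsets of the plane are determined up to rigid motion by their subsets of at most $18$ points, and conjectured that a bound independent of $n$ holds in every dimension. Their proof relies on the commutativity of planar rotations.

\medskip
{\bf Our contribution.}
We show that for rational clouds the price of the last iteration is polynomial in the dimension. This class includes every cloud whose coordinates are given as floating-point numbers.
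\begin{itemize}
\item Zero iterations of the $(2d^2+2d+2)$-WL test determine every cloud in $\R^d$ whose squared distances are rational. No genericity is assumed, and the bound depends neither on the number of points nor on the size of numerators and denominators.
\item Zero iterations of the $13$-WL test determine every finite subset of $\Q^3$.
\item More generally, the decks of any $R$ pairwise non-isometric clouds with rational squared distances are linearly independent at order $\lceil\log_2R\rceil+2d^2+2d+1$. Potentials of this order therefore interpolate arbitrary data.
\item Order $\lfloor\log_2R\rfloor+d-1$ is necessary for linear independence. So in each dimension the interpolation order is $\log_2R$ up to an additive constant.
\end{itemize}
The main theorem applies to all real clouds, with $2d^2$ replaced by $2Dd^2$. Here $D$ is a parameter of the field generated by the squared distances, which is at most its degree when it is a number field. We are not able to remove $D$, so we do not prove the conjecture of \cite{prs} for arbitrary real coordinates.

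The idea is as follows. M\"uller's argument shows that, for a finite group $G$ of symmetries, about $\log_2|G|$ points suffice. The group of rational isometries is infinite. However, once a well-chosen simplex is fixed, all relevant isometries lie in a compact $2$-adic group, which has a torsion-free subgroup of index $2^{O(d^2)}$. The completed group algebra of this subgroup over $\F_2$ has no zero divisors. We run the counting argument with ranks over this algebra in place of cardinalities, so that only the index has to be paid for.

\medskip
{\bf Further related results.}
The bound of Frankl and Pach \cite{franklpach} on the support of a null design is the linear form of M\"uller's argument. Our Lemma~\ref{l.halving} is an equivariant version of the standard-monomial proof of such bounds, for which see Anstee, R\'onyai and Sali \cite{ars}. The use of Iwasawa algebras to control ranks over group rings of congruence subgroups appears in the work of Farkas and Linnell \cite{farkas} on the Atiyah conjecture. On the machine learning side, Hordan, Derksen, Petrache and Dym \cite{hordan} prove completeness of many-body architectures with a body order that grows with the number of points in a neighborhood. Dym, Amir, Dang and Morris \cite{dym} obtain completeness in $\R^3$ from several rounds of vector-valued message passing.

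\section{Formal Statement of the Main Result}

A \emph{cloud} is a non-empty finite subset of $\R^d$. Two clouds are \emph{isometric} if there is a distance-preserving bijection between them.

\medskip
{\bf Initial coloring.}
As in \cite{source}, the initial color $\chi^{(0)}_{\ell,S}(\mathbf x)$ of a tuple $\mathbf x=(x_1,\dots,x_\ell)\in S^\ell$ is the matrix of distances $\|x_i-x_j\|$. Entries of a tuple may repeat. After zero iterations, the $\ell$-WL test outputs the multiset
\[
\cM^{(0)}_\ell(S)=\leftm \chi^{(0)}_{\ell,S}(\mathbf x)\mid \mathbf x\in S^\ell\rightm .
\]
We identify this multiset with its vector of multiplicities, a finitely supported integer vector indexed by $\ell\times\ell$ matrices.

\medskip
{\bf Dyadic degree.}
Let $\Q_2$ be the field of $2$-adic numbers and $\Z_2$ its ring of integers. For a finite family of clouds, let $K\subseteq\R$ be the field generated by the squared distances inside these clouds. The \defin{dyadic degree} of the family is the least $D$ such that $K$ embeds, as a field, into an extension of $\Q_2$ of degree $D$.

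If all squared distances are rational, then $D=1$. In general, $K$ is a finite extension of a purely transcendental field $K_0=\Q(t_1,\dots,t_s)$. Since $\Q_2$ is uncountable, $K_0$ embeds into $\Q_2$, and so $D\le[K:K_0]<\infty$.

\begin{Theorem}[Main Theorem]\label{main}
Let $S_1,\dots,S_R$ be pairwise non-isometric clouds in $\R^d$, and let $D$ be the dyadic degree of this family. If
\[
\ell\ \ge\ 2Dd^2+2d+1+\lceil\log_2R\rceil,
\]
then the vectors $\cM^{(0)}_\ell(S_1),\dots,\cM^{(0)}_\ell(S_R)$ are linearly independent over $\R$.
\end{Theorem}

\begin{Corollary}[Completeness]\label{c.complete}
Let $S\subseteq\R^d$ have dyadic degree $D$, and let $\ell\ge 2Dd^2+2d+2$. Then every cloud $S'\subseteq\R^d$ with $\cM^{(0)}_\ell(S')=\cM^{(0)}_\ell(S)$ is isometric to $S$.
\end{Corollary}
\begin{proof}
The same distances occur in $S$ and in $S'$, so the family $\{S,S'\}$ has dyadic degree $D$. Apply Theorem~\ref{main} with $R=2$.
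\end{proof}

\begin{Corollary}[Interpolation]\label{c.interpolation}
Under the assumptions of Theorem~\ref{main}, for all $E_1,\dots,E_R\in\R$ there is a polynomial $\Phi$ in the entries of an $\ell\times\ell$ matrix such that
\[
\sum_{\mathbf x\in S_i^\ell}\Phi\big(\chi^{(0)}_{\ell,S_i}(\mathbf x)\big)=E_i,\qquad i=1,\dots,R.
\]
\end{Corollary}
\begin{proof}
These are $R$ independent linear equations for the values of $\Phi$ at finitely many matrices. Any solution is realized by a polynomial.
\end{proof}

For rational coordinates in dimension three we get a smaller constant.

\begin{Theorem}\label{t.three}
If $S_1,\dots,S_R\subseteq\Q^3$ are pairwise non-isometric and $\ell\ge11+\lfloor\log_2(3R)\rfloor$, then the vectors $\cM^{(0)}_\ell(S_i)$ are linearly independent. Moreover, if $S\subseteq\Q^3$ and $S'\subseteq\R^3$ satisfy $\cM^{(0)}_{13}(S)=\cM^{(0)}_{13}(S')$, then $S$ and $S'$ are isometric.
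\end{Theorem}

{\bf Organization of the paper.}
Section~\ref{sec:three} proves Theorem~\ref{t.three}. It contains the algebraic core of the paper, which we state in arbitrary dimension. Section~\ref{sec:general} adds the choice of a simplex that is needed for Theorem~\ref{main}. Section~\ref{sec:lower} proves the lower bound.

\section{Zero iterations of 13-WL determine clouds in $\Q^3$}
\label{sec:three}

The proof has two steps. The \emph{Initialization step} turns a linear dependence between decks into a relation between finite sets on which a compact $2$-adic group acts. The \emph{Parity step} shows that such a relation cannot hold for large $\ell$. We begin with the object that connects them.

Let $L$ be a finite extension of $\Q_2$. Write $|\cdot|_2$ for its absolute value and $\cO=\{a\in L: |a|_2\le1\}$ for its ring of integers. The maps $u\mapsto Au+b$ with $A\in\mathrm{GL}_d(\cO)$ and $b\in\cO^d$ form a profinite group $\mathrm{Aff}_d(\cO)$. For a subgroup $G$ of it and finite sets $P,T\subseteq\cO^d$, let
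\[
c(P,T)=|\{g\in G: gP\subseteq T\}|.
\]
Let $m(G)$ be the number of residues modulo $4$ of the linear parts $A$ of the elements of $G$.

\begin{Definition}\label{d.init}
\defin{Initialization data of order $\ell$} consist of
\begin{itemize}
\item a closed subgroup $G$ of $\mathrm{Aff}_d(\cO)$;
\item a finite set $X\subseteq\cO^d$, the \defin{anchor}, whose pointwise stabilizer in $G$ is finite;
\item finite sets $T_1,\dots,T_r\subseteq\cO^d$, where $r\ge1$, lying in distinct $G$-orbits and satisfying $c(X,T_i)>0$;
\item non-zero integers $\alpha_1,\dots,\alpha_r$ such that
\begin{equation}\label{eq:relation}
\sum_{i=1}^r\alpha_i\,c(P,T_i)=0\qquad\text{whenever } X\subseteq P\subseteq\cO^d \text{ and } |P|\le\ell .
\end{equation}
\end{itemize}
\end{Definition}
The condition on the anchor makes all the numbers in \eqref{eq:relation} finite.

\begin{Proposition}[The Parity Lemma]\label{p.parity}
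Any initialization data of order $\ell$ satisfy
\[
\ell<2|X|+\big\lfloor\log_2\big(r\cdot m(G)\big)\big\rfloor .
\]
\end{Proposition}

\subsection{Parity step}

{\bf Measures and ranks.}
For a profinite set $\Omega$, let $\F_2[[\Omega]]$ be the space of finitely additive $\F_2$-valued measures on the clopen subsets of $\Omega$, with the topology of pointwise convergence. It is compact and Hausdorff. The Dirac measures $\delta_\omega$ are linearly independent and span a dense subspace. A measure can be multiplied by a locally constant function $\Omega\to\F_2$, and this operation is continuous.

For a profinite group $U$, convolution makes $\Lambda=\F_2[[U]]$ a ring, called the \emph{Iwasawa algebra}. If $U$ acts continuously on $\Omega$, then $\F_2[[\Omega]]$ is a topological left $\Lambda$-module. By density of the Dirac measures, closed $U$-invariant subspaces are submodules, and continuous $U$-equivariant linear maps between such modules and their quotients are $\Lambda$-linear. We use the following result.

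\begin{Theorem}[Lazard \cite{lazard}; Ardakov and Brown {\cite[Theorem C]{ardakov}}]\label{t.domain}
Let $U$ be a closed subgroup of some $\mathrm{GL}_n(\Z_2)$ which is pro-$2$ and torsion-free. Then $\F_2[[U]]$ is left and right Noetherian and has no zero divisors.
\end{Theorem}

Such a ring $\Lambda$ satisfies the Ore conditions, so it has a skew field of fractions. The \emph{rank} of a $\Lambda$-module is its dimension after extending scalars to this skew field. Rank is additive in short exact sequences. A module has rank $0$ exactly when each of its elements is annihilated by some non-zero $\lambda\in\Lambda$. The quotient of $\Lambda$ by a non-zero left ideal has rank $0$.

\medskip
{\bf The space of placements.}
Fix initialization data, and put $m=m(G)$ and $\kappa=\lfloor\log_2(rm)\rfloor$. Let $U$ consist of the elements of $G$ whose linear part is congruent to the identity modulo $4$. This is an open subgroup of index $m$. It is pro-$2$, and it is a closed subgroup of $\mathrm{GL}_{d+1}(\cO)$, hence of some $\mathrm{GL}_n(\Z_2)$.

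The group $U$ is torsion-free. Indeed, otherwise it contains an element of order $2$. If the linear part of this element is $1+4B$, then $(1+4B)^2=1$ gives $8B(1+2B)=0$. Since $1+2B$ is invertible, $B=0$. So the element is a translation, and translations cannot have order $2$. Thus Theorem~\ref{t.domain} applies to $\Lambda=\F_2[[U]]$.

Let $H_i=\{g\in G: gT_i=T_i\}$. This group is finite, because $T_i$ is finite and contains an image of $X$. Define the space of \emph{placements}
\[
\Omega=\{gT_i: g\in G,\ 1\le i\le r\},
\]
topologized as the disjoint union of the spaces $G/H_i$. Stabilizers are finite and $U$ is torsion-free, so $U$ acts freely on $\Omega$. There are at most $rm$ orbits, and each is open and homeomorphic to $U$. Therefore
\begin{equation}\label{eq:free}
\F_2[[\Omega]]\text{ is a free $\Lambda$-module of rank at most } rm,
\end{equation}
and a basis is obtained by choosing one Dirac measure in each orbit. In the same way, $\F_2[[G]]$ is a free $\Lambda$-module.

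The set $\Omega_X=\{T\in\Omega: X\subseteq T\}$ is finite and meets the $G$-orbit of every $T_i$. For a finite $Z\subseteq\cO^d$, put
\[
\mu_Z=\sum_{T\in\Omega_X,\ Z\subseteq T}\delta_T,\qquad \mu=\mu_\varnothing .
\]
The size of $\Omega_X$ is not bounded, so a few test points cannot in general isolate a single placement. The next lemma says that they can, up to a non-zero factor from $\Lambda$.

\begin{Lemma}[The Halving Lemma]\label{l.halving}
For every $T_0\in\Omega_X$ there is a non-zero $\lambda\in\Lambda$ such that
\[
\lambda\,\delta_{T_0}\in\sum_{|Z|\le\kappa}\Lambda\,\mu_Z .
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: parity functions.}
Let $Y$ be the union of all $T\in\Omega_X$. Choose $t\ge1$ so that the points of the finite set $Y$ are distinct modulo $2^t$. Let $\mathcal C$ be the finite-dimensional space of functions $\cO^d\to\F_2$ that depend only on the residue modulo $2^t$. The group $U$ acts on $\mathcal C$ by $(g\varphi)(z)=\varphi(g^{-1}z)$, and this action factors through a finite $2$-group. A finite $2$-group acting on a non-zero finite $\F_2$-space fixes a non-zero vector. By induction, $\mathcal C$ has a basis $\varphi_1,\dots,\varphi_n$ with
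\[
g\varphi_i-\varphi_i\in\operatorname{span}(\varphi_1,\dots,\varphi_{i-1})\qquad\text{for all } g\in U.
\]
Define locally constant functions $\Omega\to\F_2$ by
\[
f_i(T)=\sum_{z\in T}\varphi_i(z),\qquad f_I=\prod_{i\in I}f_i\quad\text{for } I\subseteq[n].
\]
Under $U$, the $f_i$ transform in the same way as the $\varphi_i$. Since $f_i^2=f_i$, we have $f_If_J=f_{I\cup J}$.

Order the subsets of $[n]$ first by size and then by the value of $\sum_{i\in I}2^i$. This total order $\prec$ has two properties.
\begin{enumerate}
\item[(a)] For $g\in U$, the function $gf_I-f_I$ is a sum of functions $f_J$ with $J\prec I$.
\item[(b)] If $J\prec I$ and $I'\cap I=\varnothing$, then $J\cup I'\prec I\cup I'$.
\end{enumerate}
For (a), expand the product of the $gf_i$. In each term other than $f_I$, some indices have been decreased. Either two indices now coincide, and the size drops, or the size is unchanged and $\sum2^i$ drops. For (b), either $|J\cup I'|<|I\cup I'|$, or else $|J|=|I|$ and $J\cap I'=\varnothing$. In the second case both sums increase by the same amount.

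\medskip
\emph{Step 2: a filtration.}
Let $N=\Lambda\mu$. This module is compact. It is isomorphic to $\Lambda$, because $\mu$ is a non-zero element of a free module over a ring without zero divisors. Put
\[
V_I=\sum_{J\preceq I}f_JN,\qquad V_I^-=\sum_{J\prec I}f_JN .
\]
These subspaces of $\F_2[[\Omega]]$ are compact. They are $U$-invariant by (a) and the identity $g(f\eta)=(gf)(g\eta)$. So they are $\Lambda$-submodules. Again by (a), the continuous surjection
\[
\theta_I\colon N\to V_I/V_I^-,\qquad \eta\mapsto f_I\eta+V_I^-,
\]
is $U$-equivariant, and hence $\Lambda$-linear. Call $I$ \emph{standard} if $\theta_I$ is injective. Then $V_I/V_I^-$ has rank $1$ if $I$ is standard, and rank $0$ otherwise. By additivity of rank and \eqref{eq:free}, there are at most $rm$ standard sets.

\medskip
\emph{Step 3: standard sets are small.}
Suppose that $I$ is not standard, and take a non-zero $\eta\in N$ with $f_I\eta\in V_I^-$. If $I'$ is disjoint from $I$, then (b) gives
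\[
f_{I\cup I'}\,\eta\ \in\ \sum_{J\prec I}f_{J\cup I'}N\ \subseteq\ V^-_{I\cup I'} .
\]
So $I\cup I'$ is not standard either. In other words, all subsets of a standard set are standard. A standard set $I$ therefore satisfies $2^{|I|}\le rm$, that is, $|I|\le\kappa$.

The sets of size at most $\kappa$ form an initial segment of $\prec$. Let $V=\sum_{|I|\le\kappa}f_IN$. We have shown that $V_{[n]}/V$ has a finite filtration whose quotients have rank $0$. Hence $V_{[n]}/V$ has rank $0$.

\medskip
\emph{Step 4: back to points.}
For $z\in Y$, let $\varphi\in\mathcal C$ be the indicator of the residue class of $z$. For $T\in\Omega_X$, the sum $\sum_{z'\in T}\varphi(z')$ equals $1$ exactly when $z\in T$. So on $\Omega_X$, the function $[z\in T]$ is a linear combination of the $f_i$. The indicator of $T_0$ on $\Omega_X$ is a product of functions $[z\in T]$ and $1+[z\in T]$. It follows that $\delta_{T_0}\in V_{[n]}$. By Step 3, $\lambda\delta_{T_0}\in V$ for some $\lambda\ne0$.

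Finally, $V_I/V_I^-$ is generated by $\theta_I(\mu)$, so induction along $\prec$ gives $V=\sum_{|I|\le\kappa}\Lambda\,(f_I\mu)$. On $\Omega_X$ we have $f_i(T)=\sum_{z\in Y}\varphi_i(z)[z\in T]$. Expanding the product shows that $f_I\mu$ is a sum of measures $\mu_Z$ with $|Z|\le|I|$.
\end{proof}

To get rid of the factor $\lambda$ we use a second copy of the anchor.

\begin{proof}[Proof of Proposition~\ref{p.parity}]
Assume for contradiction that $\ell\ge2|X|+\kappa$. Let $a$ be the greatest common divisor of the integers $\alpha_i|H_i|$. Give each placement $T$ in the orbit of $T_i$ the integer weight $w(T)=\alpha_i|H_i|/a$. Some orbit has odd weight, so we can fix $T_0\in\Omega_X$ with $w(T_0)$ odd.

Let $P\supseteq X$ be finite. We have $P\subseteq g^{-1}T_i$ exactly when $gP\subseteq T_i$. Hence the orbit of $T_i$ has $c(P,T_i)/|H_i|$ placements containing $P$, and \eqref{eq:relation} becomes
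\begin{equation}\label{eq:weights}
\sum_{T\in\Omega,\ P\subseteq T}w(T)=0\qquad\text{whenever } X\subseteq P\text{ and } |P|\le\ell .
\end{equation}

Define a $\Lambda$-linear map $\pi\colon\F_2[[\Omega]]\to\F_2[[G]]$ by
\[
\pi(\delta_T)=w(T)\sum_{h\in G,\ hX\subseteq T}\delta_h ,
\]
where $w(T)$ is read modulo $2$. The sum is finite. To see that $\pi$ exists, use the formula on the basis in \eqref{eq:free} and extend $\Lambda$-linearly. Both sides of the formula are $U$-equivariant in $T$, so it then holds for every $T$.

Let $|Z|\le\kappa$. The coefficient of $\delta_h$ in $\pi(\mu_Z)$ is the sum in \eqref{eq:weights} for $P=X\cup Z\cup hX$, reduced modulo $2$. Since $|P|\le2|X|+\kappa\le\ell$, this coefficient is zero. Thus $\pi(\mu_Z)=0$.

By Lemma~\ref{l.halving}, $\lambda\,\pi(\delta_{T_0})=0$ for some $\lambda\neq0$. As $\F_2[[G]]$ is free over a ring without zero divisors, $\pi(\delta_{T_0})=0$. But $w(T_0)$ is odd and $X\subseteq T_0$, so the Dirac measure of the identity has coefficient $1$ in $\pi(\delta_{T_0})$. This is a contradiction.
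\end{proof}

\subsection{Initialization step}

Take $L=\Q_2$ and $q(u)=u_1^2+u_2^2+u_3^2$. What makes this case convenient is that the orthogonal group of $q$ over $\Q_2$ is already compact.

\begin{Lemma}[The Three Squares Lemma]\label{l.squares}
The form $q$ has no non-trivial zero in $\Q_2^3$. Every $3\times3$ matrix $A$ over $\Q_2$ with $A^TA=1$ has entries in $\Z_2$, and these matrices have at most $96$ residues modulo $4$.
\end{Lemma}
\begin{proof}
For $u\in\Z_2^3$, the value $q(u)$ is congruent modulo $4$ to the number of odd coordinates of $u$. Every non-zero vector has the form $2^su$, where $u\in\Z_2^3$ has an odd coordinate. Then $q(2^su)=4^sq(u)$ and $q(u)\not\equiv0\pmod4$. This value is non-zero, and it can equal $1$ only if $s=0$ and $u$ has exactly one odd coordinate.

So $A$ has entries in $\Z_2$, with exactly one odd entry in each row and each column. There are $6$ choices for the positions of the odd entries, and $8$ choices for their residues modulo $4$. Let $y,z$ be the two even entries of a row or a column. Odd squares are $1$ modulo $8$, so $y^2+z^2\equiv0\pmod 8$, which forces $y\equiv z\pmod4$. The six even entries form a single cycle under the relation of sharing a row or a column. Hence they are all $0$ or all $2$ modulo $4$. The total is at most $6\cdot8\cdot2=96$.
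\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.three}]
Suppose that $\sum_i\alpha_i\cM^{(0)}_\ell(S_i)=0$ is a non-trivial dependence. The vectors have integer entries, so we may take the $\alpha_i$ to be integers. We discard the clouds with $\alpha_i=0$. If all remaining clouds are collinear, we contradict the case $d=D=1$ of Theorem~\ref{main}, whose proof uses only Proposition~\ref{p.parity}. So assume that one of them is not collinear. Multiply all clouds by a common denominator, so that they lie in $\Z^3\subseteq\Z_2^3$, and let $X$ consist of three non-collinear points of one cloud.

Let $G$ be the group of maps $u\mapsto Au+b$ with $A^TA=1$ over $\Q_2$ and $b\in\Z_2^3$. By Lemma~\ref{l.squares}, it is a closed subgroup of $\mathrm{Aff}_3(\Z_2)$ with $m(G)\le96$. The pointwise stabilizer of $X$ consists of the identity and the reflection in the plane of $X$.

Let $X\subseteq P\subseteq\Z_2^3$ with $|P|\le\ell$. List the points of $P$ as $p_1,\dots,p_\ell$, repeating points if necessary. Let $n_i(P)$ be the number of tuples $\mathbf y\in S_i^\ell$ with $q(y_a-y_b)=q(p_a-p_b)$ for all $a,b$. The dependence gives $\sum_i\alpha_in_i(P)=0$.

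Every such $\mathbf y$ is the image of $(p_1,\dots,p_\ell)$ under an element of $G$. Indeed, the vectors $p_a-p_1$ and the vectors $y_a-y_1$ have the same inner products. By Lemma~\ref{l.squares}, a vector vanishes exactly when $q$ vanishes on it. So $p_a-p_1\mapsto y_a-y_1$ defines a linear isometry between the two spans. By Witt's extension theorem it extends to an orthogonal matrix $A$ over $\Q_2$, and $b=y_1-Ap_1$ lies in $\Z_2^3$.

Therefore $c(P,S_i)=s(P)\,n_i(P)$, where $s(P)$ is the order of the pointwise stabilizer of $P$. This factor does not depend on $i$, so $\sum_i\alpha_ic(P,S_i)=0$. Clouds with $c(X,S_i)=0$ contribute nothing to this sum. The others lie in distinct $G$-orbits, as they are non-isometric, and there is at least one of them. They form initialization data of order $\ell$. Proposition~\ref{p.parity} gives
\[
\ell<6+\lfloor\log_2(96R)\rfloor=11+\lfloor\log_2(3R)\rfloor,
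\]
a contradiction.

For the second assertion, note that $S$ and $S'$ have the same affine dimension, since it can be read from the distance matrices of $4$-tuples. Choose an affine basis of the affine span of $S$ among the points of $S$. The cloud $S'$ contains a congruent tuple, so after an isometry it contains this very basis, and it lies in the same affine span. All squared distances in $S'$ occur in $S$ and are rational. Hence the affine coordinates of each point of $S'$ solve a non-singular rational linear system, and $S'\subseteq\Q^3$. Now apply the first assertion with $R=2$.
\end{proof}

\section{Proof of Main Theorem for arbitrary $d$}
\label{sec:general}

In general the group of $2$-adic isometries is not compact. We compensate by choosing as the anchor a simplex whose volume is as large as possible in the $2$-adic sense. For a tuple $\mathbf y=(y_0,\dots,y_d)$ of points in $\R^d$, let $\Gram(\mathbf y)$ be the $d\times d$ matrix with entries
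\[
\langle y_a-y_0,\,y_b-y_0\rangle=\tfrac12\big(\|y_a-y_0\|^2+\|y_b-y_0\|^2-\|y_a-y_b\|^2\big).
\]

\begin{Proposition}[The Initialization Lemma]\label{p.init}
Let $d\ge1$, and let $S_1,\dots,S_R\subseteq\R^d$ be a family of pairwise non-isometric clouds of dyadic degree $D$, at least one of which has affine dimension $d$. Suppose that $\sum_i\alpha_i\cM^{(0)}_\ell(S_i)=0$, where $\ell\ge d+1$ and the $\alpha_i$ are non-zero integers. Then there are initialization data of order $\ell$ with $|X|=d+1$, $r\le R$ and $m(G)<4^{Dd^2}$.
\end{Proposition}
\begin{proof}
Let $K$ be the field of squared distances. Fix an embedding of $K$ into an extension $L$ of $\Q_2$ of degree $D$, and regard elements of $K$ as elements of $L$. Among all $(d+1)$-tuples contained in one of the clouds, choose $\mathbf x$ maximizing $|\det\Gram(\mathbf x)|_2$. The maximum is non-zero, so $Q=\Gram(\mathbf x)$ is invertible. Put $q(u)=u^TQu$ and
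\[
G=\{u\mapsto Au+b \text{ in } \mathrm{Aff}_d(\cO): A^TQA=Q\},\qquad X=\{0,e_1,\dots,e_d\}.
\]
The group $G$ is closed, and only the identity fixes $X$ pointwise. Since $|\cO/4\cO|=4^D$ and linear parts are invertible, $m(G)<4^{Dd^2}$.

Call $S_i$ \emph{anchored} if it contains a tuple $\mathbf y$ with $\Gram(\mathbf y)=Q$. Renumber the clouds so that the anchored ones are $S_1,\dots,S_r$, where $r\ge1$. For $i\le r$ fix such a tuple $\mathbf y$, and write each $z\in S_i$ as
\[
z=y_0+\sum_{a=1}^d u_a\,(y_a-y_0).
\]
Let $T_i$ be the set of coordinate vectors $u$ obtained in this way. The entries of $Qu$ are the numbers $\langle z-y_0,y_a-y_0\rangle\in K$, so $u\in K^d$. Replacing $y_a$ by $z$ in the tuple $\mathbf y$ multiplies the Gram determinant by $u_a^2$. By the choice of $\mathbf x$, this implies $|u_a|_2\le1$. Hence $X\subseteq T_i\subseteq\cO^d$.

The squared distance between the points with coordinates $u$ and $u'$ is $q(u-u')$. So an element of $G$ mapping $T_i$ onto $T_j$ would give an isometry between $S_i$ and $S_j$. Thus $T_1,\dots,T_r$ lie in distinct orbits.

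It remains to check \eqref{eq:relation}. Let $X\subseteq P\subseteq\cO^d$ with $|P|\le\ell$. List the points of $P$ as $p_0,\dots,p_{\ell-1}$, starting with $0,e_1,\dots,e_d$ and repeating points if necessary. Let $n_i(P)$ be the number of tuples in $S_i^\ell$ whose matrix of squared distances is $(q(p_a-p_b))_{a,b}$. The dependence gives $\sum_{i\le R}\alpha_in_i(P)=0$. The first $d+1$ points of such a tuple have Gram matrix $Q$, so $n_i(P)=0$ for $i>r$. We claim that $n_i(P)=c(P,T_i)$ for $i\le r$.

Each $g\in G$ with $gP\subseteq T_i$ gives a tuple $(gp_a)_a$ of the required kind, and different $g$ give different tuples. Conversely, let $v_0,\dots,v_{\ell-1}\in T_i$ satisfy $q(v_a-v_b)=q(p_a-p_b)$. Let $A$ be the matrix with columns $v_1-v_0,\dots,v_d-v_0$. It has entries in $\cO$, and polarization gives $A^TQA=Q$. Hence $\det A=\pm1$, and the map $g(u)=Au+v_0$ belongs to $G$. For every $a$, the points $g^{-1}v_a$ and $p_a$ have the same $q$-distances to $0,e_1,\dots,e_d$. By polarization again, $Q(g^{-1}v_a)=Qp_a$, and so $v_a=gp_a$. This proves the claim.
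\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that there is a non-trivial dependence. As before, take its coefficients to be integers and discard the clouds with coefficient zero. This increases neither $R$ nor $D$. Let $d'\le d$ be the largest affine dimension of a remaining cloud. If $d'=0$, only one cloud remains, which is impossible because its deck is non-zero. Otherwise replace each cloud by an isometric copy in $\R^{d'}$.

Proposition~\ref{p.init} gives initialization data with $|X|\le d+1$ and $r\cdot m(G)<2^{2Dd^2+\lceil\log_2R\rceil}$. By Proposition~\ref{p.parity},
\[
\ell<2(d+1)+2Dd^2+\lceil\log_2R\rceil-1,
\]
contrary to the assumption on $\ell$.
\end{proof}

\begin{Remark}
Suppose that points carry labels, such as chemical elements, which are recorded in the color of a tuple and must be preserved by isometries. Theorems~\ref{main} and~\ref{t.three} hold with the same bounds. In the proofs, replace $\cO^d$ by its product with the finite set of labels that occur, let $G$ act trivially on labels, and let the functions in $\mathcal C$ depend on the label as well as on the residue.
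\end{Remark}

\section{Order $\log_2R+d-2$ does not suffice}
\label{sec:lower}

\begin{Proposition}\label{p.lower}
Let $d\ge2$ and $j\ge0$. There are $2^{j+1}$ pairwise non-isometric clouds in $\Z^d$ whose decks of order $j+d-1$ are linearly dependent.
\end{Proposition}
\begin{proof}
We combine inclusion--exclusion with the familiar splitting of a cube into its even and odd halves. For $\sigma\in\{1,-1\}$, let $C_\sigma$ be the set of points $(\varepsilon_1,\dots,\varepsilon_{d-1},0)$ with $\varepsilon_i=\pm1$ and $\prod_i\varepsilon_i=\sigma$. Let $B=\{e_d,2e_d,\dots,je_d\}$ and $\rho=d+j$. Put $u_i=10^i\rho\,e_i$ for $i\le d$, and $u_{d+1}=10^{d+1}\rho\,e_d$. For $W\subseteq B$, define
\[
S_{\sigma,W}=\{0,u_1,\dots,u_{d+1}\}\cup C_\sigma\cup W .
\]

In each of these clouds, the distance from $u_i$ to its nearest neighbor lies between $0.9\cdot10^i\rho$ and $1.1\cdot10^i\rho$. Every other point has a neighbor within distance $\rho$. So an isometry between two of the clouds fixes each $u_i$. These $d+1$ points are affinely independent, so the isometry fixes every point. Thus the $2^{j+1}$ clouds are pairwise non-isometric.

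Let $\ell=j+d-1$. We claim that
\[
\sum_{\sigma,W}\sigma\,(-1)^{|W|}\,\cM^{(0)}_\ell(S_{\sigma,W})=0 .
\]
Consider the total coefficient with which an $\ell$-tuple $\mathbf y$, contained in at least one of the clouds, is counted. If $\mathbf y$ misses a point of $B$, its terms cancel in pairs, by adding this point to $W$ or removing it. If $\mathbf y$ misses $C_1\cup C_{-1}$, its terms cancel by changing $\sigma$. Any other tuple contains all of $B$ and meets exactly one $C_\sigma$, and its coefficient is $\sigma(-1)^j$.

Such a tuple contains at most $d-2$ of the points $u_1,\dots,u_{d-1}$. Let $u_i$ be the first one that it misses, and change the sign of the $i$th coordinate in all its points. This is an involution on these tuples. It preserves the distance matrix and reverses $\sigma$. So the remaining terms cancel as well.
\end{proof}

\section{Conclusion and open problems}

For $d,R\ge2$, let $z_d(R)$ be the least order at which the decks of any family of at most $R$ pairwise non-isometric clouds in $\Q^d$ are linearly independent. We have shown that
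\[
\lfloor\log_2R\rfloor+d-1\ \le\ z_d(R)\ \le\ \lceil\log_2R\rceil+2d^2+2d+1,
\]
and that $2\le z_3(R)-\lfloor\log_2R\rfloor\le13$. On rational inputs, then, the iterations of the geometric WL test can be dispensed with at the cost of a quadratic increase in the order, compared with \cite{source}. Likewise, the body order needed to fit a dataset is controlled by the number of structures in it, whatever their size. These are statements about information. Listing all $13$-tuples is much slower than running the $2$-WL test, and Corollary~\ref{c.interpolation} does not bound the degree or the coefficients of the potential.

The term $d^2$ is the logarithm of the index of a congruence subgroup, and we do not know whether it can be replaced by $O(d\log d)$ or $O(d)$. We also do not know the least complete order in $\Q^3$. Finally, does Theorem~\ref{main} hold with an additive term that is polynomial in $d$ and independent of $D$? Our proof cannot give this. Regular polygons produce rotations of arbitrarily large finite order, and every torsion-free subgroup then has large index.

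\end{document}
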